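# Sharp Sample-Size Limits for Kurtosis Contrasts Without Permutation Ambiguity in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This brief determines how far knowledge of the source kurtoses can reduce the sample size needed by a kurtosis contrast for independent component analysis (ICA). We consider $N\to\infty$ real independent sources with bounded moments, and $T\sim\tau N^2$ samples. The sources form finitely many classes of nonzero kurtosis in fixed proportions, at least one class being super-Gaussian. We find a threshold $\tau^*$ below which every asymptotically separating matrix has a nonseparating twin with exactly the same output sample kurtoses. No function of these kurtoses can then identify the sources. Above $\tau^*$, the global maximizers of a matching criterion separate the sources and sort them by class, with vanishing average error. We also find the threshold of the best linear combination of kurtoses, the contrast of Zarzoso, Comon and Phlypo. It is at most $1.93\,\tau^*$, and strictly exceeds $\tau^*$ whenever $\tau^*$ is not set by the weakest super-Gaussian class alone. Neither threshold depends on the sub-Gaussian kurtoses, and approximate maximum-likelihood weights can need arbitrarily many times more samples.**

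***Index Terms*—Blind source separation, contrast functions, independent component analysis (ICA), kurtosis, overlearning, random matrices.**

## I. Introduction

We study the separation of $N$ independent real sources from $T$ whitened observations

$$\mathbf z(t)=\mathbf Q\mathbf s(t),\qquad 1\le t\le T,$$

where $\mathbf Q$ is an unknown orthogonal matrix. An orthogonal separator $\mathbf F$ defines the global filter $\mathbf G=\mathbf{FQ}$, with rows $\mathbf g_i$. Output $i$ has sample kurtosis $\hat\mu(\mathbf g_i)$, where

$$\hat\mu(\mathbf g)=\frac1T\sum_t\langle\mathbf g,\mathbf s(t)\rangle^4-3.$$

Zarzoso, Comon and Phlypo [1] introduced the kurtosis value priors (KVP) criterion

$$\Psi_\alpha(\mathbf G)=\sum_i\alpha_i\hat\mu(\mathbf g_i).\tag{1}$$

They proved that its ensemble version is a contrast if the weights share the signs and the order of the source kurtoses, and that it returns the sources in that order. The family contains the sign-prior contrast of [2] and the approximate maximum-likelihood (ML) criterion of [3]. They also optimized the weights for two sources as $T\to\infty$. This leaves open what can be gained with many sources, either from better weights or from a nonlinear function of the kurtoses such as that of [4].

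The obstacle is overlearning: a filter aligned with one sample outputs a spike of large kurtosis [5]. Auddy and Yuan [6] showed that maximizing the sample kurtosis of one output is consistent for $T\gg N^2$ and inconsistent for $T\ll N^2$. Zhai *et al.* [7] showed that order $N^2\log N$ samples suffice for (1) with equal weights and Bernoulli–Gaussian sources. These results give orders of magnitude for particular criteria. They do not exclude, for instance, a criterion that rejects outputs whose kurtosis is too large.

Under the assumptions of Section II, this brief gives the exact threshold over all functions of the output sample kurtoses (Section III). It then gives the exact threshold over all weights in (1), together with weights that attain it (Section IV). The two thresholds are compared with each other and with the customary weights (Section V). The results concern global maximizers, and no claim is made about the cost of finding them.

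## II. Preliminaries and Assumptions

*1) First Assumption (A1):* The variables $s_j(t)$ are independent, with zero mean and unit variance, and their laws do not depend on $t$. Their moments of each order are bounded uniformly in $j$ and $N$.

*2) Second Assumption (A2):* The sources form finitely many classes with fixed, distinct, nonzero kurtoses and positive limiting proportions. The super-Gaussian classes are $\mathcal C_1,\dots,\mathcal C_K$, $K\ge1$, with kurtoses $0<\kappa_1<\dots<\kappa_K$ and proportions $\rho_1,\dots,\rho_K$. Sub-Gaussian classes may be present or absent. As $N\to\infty$, $T/N^2\to\tau\in(0,\infty)$.

We write $[i]$ for the class of index $i$, and set

$$\mathcal J_k=\mathcal C_1\cup\dots\cup\mathcal C_k,\qquad x_k=\rho_1+\dots+\rho_k.$$

Performance is measured by the permutation-sensitive index of [1], adapted to ties:

$$\mathrm{PI}(\mathbf G)=\frac1N\min_{\mathbf P}\|\mathbf G-\mathbf P\|_F^2,$$

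where $\mathbf P$ runs over the signed permutations that preserve each class.

A *kurtosis contrast* is any function of $(\hat\mu(\mathbf g_1),\dots,\hat\mu(\mathbf g_N))$ that attains its maximum over the orthogonal group. The function may depend on $N$, on the source laws, and even on the data. It *succeeds* if the supremum of PI over its global maximizers tends to zero. It *fails* if this supremum stays bounded away from zero.

All results assume A1 and A2. They hold almost surely, and also along subsequences of $N$.

A *profile* is a family $\beta=(\beta_1,\dots,\beta_k)$ of nonnegative random variables with finitely many values. Deterministic vectors are special cases. Define

$$h_\beta(\lambda)=\sum_{c\le k}\rho_c\,\mathrm E\frac1{1+\beta_c^2\lambda^2},$$

$$\Phi(\beta)=\frac4{3\pi}\int_0^\infty\frac{h_\beta(0)^{3/2}-h_\beta(\lambda)^{3/2}}{\lambda^2}\,d\lambda,\qquad d_\beta(v)=\frac4\pi\int_0^\infty\frac{v\sqrt{h_\beta(\lambda)}}{(1+v^2\lambda^2)^2}\,d\lambda.\tag{2}$$

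These quantities describe orthonormal filters in the span of the sources $\mathcal J_k$, each aligned with its own sample as well as possible, with priorities distributed as $\beta$. A filter of priority $v$ produces a spike of height about $d_\beta(v)\sqrt N$. For equal priorities, $d=m\sqrt{x_k}$ with $m=8/(3\pi)$. The same constant, and the alignment by a polar factor, appear in Montanaro's work on random quantum states [8].

## III. Limit of All Kurtosis Contrasts

Let

$$\tau_k=\min_{b\in[0,\infty)^k,\ b\ne0}\left(\frac{\Phi(b)}{\sum_{c\le k}\rho_cb_c\kappa_c^{1/4}}\right)^4,\qquad \tau^*=\max_{k\le K}\tau_k.\tag{3}$$

Each $\tau_k$ is given by a convex problem in $k$ variables.

*Proposition 1:* Let $\tau<\tau_k$, and let $\mathbf G$ be any sequence of orthogonal matrices with $\mathrm{PI}(\mathbf G)\to0$. For large $N$ there are orthogonal matrices $\mathbf G'$ such that

$$\hat\mu(\mathbf g_i')=\hat\mu(\mathbf g_i)\ \text{ for every }i,\qquad \sum_{i\in\mathcal J_k}\sum_j(G'_{ij})^4=o(N).$$

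Consequently, every kurtosis contrast fails when $\tau<\tau^*$.

See part D of the Appendix for a proof. Almost all outputs of $\mathbf G'$ indexed by $\mathcal J_k$ are nearly uncorrelated with every source. Yet the two kurtosis vectors coincide exactly, so even a discontinuous contrast cannot tell $\mathbf G'$ from $\mathbf G$. The next result shows that the threshold is sharp.

*Proposition 2:* Let $\tau>\tau^*$. Every sequence of orthogonal matrices with $\sum_i|\hat\mu(\mathbf g_i)-\kappa_{[i]}|=o(N)$ satisfies $\mathrm{PI}(\mathbf G)\to0$. In particular, the contrast $-\sum_i(\hat\mu(\mathbf g_i)-\kappa_{[i]})^2$ succeeds.

The proof is in part E. A competing separator may mix spikes with true sources, or exchange sources between classes. Proposition 2 shows that such separators appear no earlier than those which replace the $k$ weakest super-Gaussian classes by spikes within their own span.

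## IV. Optimal Linear Weights

For $a\in[0,\infty)^k$, define

$$\Lambda_k(a)=\sup_{\beta>0}\sum_{c\le k}\rho_ca_c\,\mathrm E\,d_\beta(\beta_c)^4,$$

$$\tau_k^L=\min_{a\neq0}\frac{\Lambda_k(a)}{\sum_{c\le k}\rho_ca_c\kappa_c},\qquad \tau^L=\max_{k\le K}\tau_k^L.\tag{4}$$

Part F shows that every minimizer $a$ is nondecreasing. Weights are built from these minimizers as follows, with any sequence $M=M_N\to\infty$.

1. Give each sub-Gaussian class the weight $\alpha_c=\kappa_c$. Set $k=K$ and $r=1$.
2. Take a minimizer $a$ of $\tau_k^L$, with support $\{j+1,\dots,k\}$. On these classes, set $\alpha_c=M^{-r}(a_c+\kappa_c/M)$.
3. If $j>0$, replace $k$ by $j$ and $r$ by $r+1$, and return to step 2.

For large $N$, these weights satisfy the sign and ordering assumption of [1].

*Proposition 3:* If $\tau<\tau^L$, contrast (1) fails for all real weights, including weights chosen from the data. If $\tau>\tau^L$, it succeeds with the weights above.

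The proof is in part F.

## V. Comparison of the Thresholds

*Proposition 4:* With $m^4=0.5191\ldots$,

$$m^4\max_k\frac{x_k^2}{\kappa_k}\le\tau^*\le\tau^L\le\max_k\frac{x_k^2}{\kappa_k}.\tag{5}$$

If $\tau^*>\tau_1=m^4\rho_1^2/\kappa_1$, then $\tau^L>\tau^*$. If $K=1$, then $\tau^L=\tau^*=\tau_1$.

Thus no kurtosis contrast improves on the best KVP contrast by more than a factor $m^{-4}<1.93$. The linear family can nevertheless be strictly suboptimal. For equally many sources of kurtoses $1$ and $2$, (5) gives $\tau^*\ge2\tau_1$. There is then an interval of $\tau$ on which kurtosis matching succeeds and every linear contrast fails.

Poorly chosen weights cost much more.

*Proposition 5:* Let the weights in (1) be constant on each class and independent of $N$, with $\alpha_c\kappa_c>0$ for all classes. Then (1) fails if

$$\tau<\Big(\kappa_K+\frac4{\alpha_K}\max_c\alpha_c\kappa_c\Big)^{-1},$$

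where the maximum includes the sub-Gaussian classes.

Both propositions are proven in part G. As an illustration, take the kurtoses $-2$ and $1$ used in [1], and let $\rho$ be the proportion of the latter. The optimal weights succeed for $\tau>m^4\rho^2$. The ML weights $\alpha_c=\kappa_c$ fail for $\tau<1/17$, and the sign weights fail for $\tau<1/9$. At $\rho=0.1$ they need at least $11$ and $21$ times as many samples, respectively. These ratios diverge as $\rho\to0$.

## VI. Conclusion

For many sources in finitely many kurtosis classes, we have found the exact sample size at which the output kurtoses begin to identify and order the sources. We have also found the exact sample size at which a linear combination of them does so. Going below the first limit requires other statistics, and the robust estimator of [6] shows that order $N$ samples then suffice for separation. The critical values of $\tau$ themselves, the largest possible ratio $\tau^L/\tau^*$, and the behavior of Jacobi sweeps near the thresholds remain to be studied.

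## Appendix

Constants $C$ and $c'>0$ do not depend on $N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\mu(\mathbf g)=\sum_j\kappa_{[j]}g_j^4$.

### A. Sample Kurtosis in High Dimension

The event that all $|s_j(t)|\le N^{0.01}$ has probability $1-O(N^{-q})$ for every $q$. Conditioning on it preserves independence and changes the expectations below by $o(1)$. We may therefore use Talagrand's inequality [10]: a convex 1-Lipschitz function of independent variables bounded by $L$ deviates from its mean by more than $v$ with probability at most $Ce^{-c'v^2/L^2}$. All exceptional probabilities will be summable in $N$.

Put $\mathbf u_t=\mathbf s(t)/\sqrt N$. Call *atoms* the coordinate vectors $\mathbf e_j$, with mass $\omega=\kappa_{[j]}$, and the vectors $\mathbf u_t$, with mass $\omega=1/\tau$.

*Lemma 1:* Uniformly over unit vectors $\mathbf g$ and sets $\mathcal E$ of at most $N^{0.95}$ atoms:

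a) $\sum_{\mathbf p\in\mathcal E}\langle\mathbf g,\mathbf p\rangle^2\le C$.

b) $(N/T)\sum_t\langle\mathbf g,\mathbf u_t\rangle^2=1+o(1)$.

c) If $|\langle\mathbf g,\mathbf p\rangle|\le\epsilon$ for all atoms outside $\mathcal E$, then

$$\hat\mu(\mathbf g)=\sum_{\mathbf p\in\mathcal E}\omega(\mathbf p)\langle\mathbf g,\mathbf p\rangle^4+O(\epsilon^2)+o(1).$$

*Proof:* We separate a few large coefficients from the rest, as in [9]. A matrix with at most $N$ rows and columns, whose entries are independent and centered with bounded fourth moments, has expected operator norm at most $C\sqrt N$ [11]. For any fixed set of at most $N^{0.95}$ samples, the norm therefore exceeds $C\sqrt N$ with probability at most $e^{-c'N^{0.98}}$, after enlarging $C$. There are $e^{O(N^{0.95}\log N)}$ such sets, which proves a).

Let $R=N^{0.05}$ and $I=\{t:|\langle\mathbf g,\mathbf s(t)\rangle|>R\}$. By a), $|I|\le CN^{0.9}$. Apply Hoeffding's inequality on a net of mesh $N^{-2}$. It shows that the sample mean of $\min(\langle\mathbf g,\mathbf s(t)\rangle^4,R^4)$ is uniformly within $o(1)$ of its expectation. That expectation is $3+\mu(\mathbf g)+O(R^{-2})$, since sixth moments of unit projections are bounded. As $|I|R^4/T\to0$,

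$$\hat\mu(\mathbf g)=\mu(\mathbf g)+\tau^{-1}\sum_{t\in I}\langle\mathbf g,\mathbf u_t\rangle^4+o(1).$$

By a), the terms outside $\mathcal E$ contribute $O(\epsilon^2)$, and the samples of $\mathcal E$ outside $I$ contribute $o(1)$. This proves c). The same argument with squares proves b). □

Fix $\eta=N^{-0.1}$, and let $\mathcal E(\mathbf g)$ be the set of atoms with $|\langle\mathbf g,\mathbf p\rangle|>\eta$. It has at most $C\eta^{-2}$ elements, and

$$\hat\mu(\mathbf g)=\mu(\mathbf g)+\frac{\sigma(\mathbf g)}\tau+o(1),\qquad \sigma(\mathbf g)=\sum_{\mathbf u_t\in\mathcal E(\mathbf g)}\langle\mathbf g,\mathbf u_t\rangle^4.\tag{6}$$

In particular, $\hat\mu(\mathbf e_j)=\kappa_{[j]}+o(1)$, and $\hat\mu$ is bounded on the sphere. It is also $C$-Lipschitz there, because $(\hat\mu+3)^{1/4}$ is a seminorm.

We will use the following consequence of the singular value decomposition. If $\mathbf w_1,\dots,\mathbf w_q$ are orthonormal and $\dim V=q$, then $V$ has an orthonormal basis $(\mathbf v_i)$ with

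$$\sum_i|\mathbf v_i-\mathbf w_i|^2\le2\sum_i\mathrm{dist}(\mathbf w_i,V)^2.\tag{7}$$

When the right side is $o(N)$, the Lipschitz property gives $\sum_i|\hat\mu(\mathbf v_i)-\hat\mu(\mathbf w_i)|=o(N)$.

### B. Properties of Φ

Fix $k$, and write $\mathcal J=\mathcal J_k$ and $n=|\mathcal J|$. For $\nu\in[0,\infty)^{\mathcal J}$, define $\Phi(\nu)$ and $d_\nu$ by (2), with $h_\nu(\lambda)=N^{-1}\sum_i(1+\nu_i^2\lambda^2)^{-1}$.

We say that $\nu$ *follows* $\beta$ if, on each $\mathcal C_c$, it takes only values of $\beta_c$, with frequencies converging to their probabilities. Let $\mathbf Z$ be an $n\times n$ matrix of independent $\mathcal N(0,1/N)$ entries.

*Lemma 2:*

a) Uniformly over bounded $\nu$, $\mathrm E\|\mathrm{diag}(\nu)\mathbf Z\|_*=N\Phi(\nu)+o(N)$.

b) $\Phi$ is continuous, convex, nondecreasing and homogeneous of degree one. For $\nu>0$, $N\partial\Phi/\partial\nu_i=d_\nu(\nu_i)<\sqrt{h_\nu(0)}$. The corresponding statements hold for profiles.

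c) If $\beta_c=0$ whenever $a_c=0$, then

$$\Phi(\beta)\le\Lambda_k(a)^{1/4}\Big(\sum_{a_c>0}\rho_ca_c^{-1/3}\,\mathrm E\beta_c^{4/3}\Big)^{3/4}.\tag{8}$$

The analogous bound holds for bounded vectors $\nu$, up to $o(1)$.

d) If $0<\tau'<\tau_k$, some $b\in(0,\infty)^k$ satisfies $d_b(b_c)^4>\tau'\kappa_c$ for all $c\le k$.

*Proof:* a) Pass to a subsequence on which $h_\nu\to h$. By the Marchenko–Pastur theorem [12], the limit $\lambda^2$ of $N^{-1}\mathrm{tr}(t^2\mathbf I+\mathbf Z^T\mathrm{diag}(\nu)^2\mathbf Z)^{-1}$ solves $t^2\lambda^2=h(\lambda)$. Since $\sqrt v=\frac2\pi\int_0^\infty v(v+t^2)^{-1}dt$, the expected nuclear norm divided by $N$ tends to

$$\frac2\pi\int_0^\infty\big(h(0)-h(\lambda(t))\big)\,dt=\frac2\pi\int_0^\infty\frac{\sqrt h}{\lambda}\,(-h')\,d\lambda.$$

One more integration by parts gives (2).

b) Repeating every entry of $\nu$ many times in a) exhibits $\Phi$ as a limit of convex functions. The other claims follow from (2) and $\frac4\pi\int_0^\infty(1+v^2)^{-2}dv=1$.

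c) For $\beta>0$, Euler's identity gives $\Phi(\beta)=\sum_c\rho_c\mathrm E[\beta_cd_\beta(\beta_c)]$, and Hölder's inequality applies. Zero values can be replaced by $\epsilon\to0$, since their terms then contribute at most $\epsilon$. For vectors, round to a fine grid and pass to a subsequence on which the frequencies converge.

d) By (3), the function $\Phi(b)-\sum_c\rho_c[b_c(\tau'\kappa_c)^{1/4}+\log b_c]$ attains a minimum on $(0,\infty)^k$. At this minimum, $d_b(b_c)=(\tau'\kappa_c)^{1/4}+1/b_c$. □

### C. Bases Made of Spikes

Given positive numbers $d_j$ and an orthonormal basis $(\mathbf w_i)$ of $\mathbb R^{\mathcal J}$, forming the rows of $\mathbf W$, define $r_i\ge0$ by

$$r_i^2=\sum_{\mathbf e_j\in\mathcal E(\mathbf w_i)}d_j^2W_{ij}^2+\sum_{\mathbf u_t\in\mathcal E(\mathbf w_i)}\langle\mathbf w_i,\mathbf u_t\rangle^2.$$

The $r_i$ are bounded when the $d_j$ are, and

$$r_i^4\ge\sum_jd_j^4W_{ij}^4+\sigma(\mathbf w_i)-o(1).\tag{9}$$

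The next lemma says that a true source, scaled by a spike height that is attainable, is no more useful than a sample.

*Lemma 3:* Let $b$ follow a positive profile $\beta$, and let $d_j=d_\beta(b_j)$. Then

$$\sum_i\nu_ir_i\le N\Phi(\nu)+o(N),\tag{10}$$

uniformly over bases, bounded $\nu\ge0$, and rearrangements of $b$. The same holds with $d_j=(\tau_k\kappa_{[j]})^{1/4}$.

*Proof:* Let $\mathbf U$ be the $T\times n$ matrix whose rows are the $\mathbf u_t$ restricted to $\mathcal J$. Let $\mathbf Z'$ be a matrix of the same size with independent $\mathcal N(0,1/N)$ entries. Consider matrices $\mathbf A$ of size $n\times n$ and $\mathbf B$ of size $n\times T$, with bounded row norms. Suppose they have $O(\eta^{-2})$ nonzero entries in each row, and in each column of $\mathbf B$. We claim that, uniformly over such matrices,

$$\|\mathbf A+\mathbf{BU}\|_*=\mathrm E\|\mathbf A+\mathbf{BZ}'\|_*+o(N).\tag{11}$$

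The left side is a convex $O(1)$-Lipschitz function of the $s_j(t)$. It deviates from its mean by $N^{0.9}$ with probability at most $e^{-c'N^{1.78}}$. Rounding entries to multiples of $N^{-3}$ leaves $e^{O(N^{1.2}\log N)}$ pairs $(\mathbf A,\mathbf B)$, so it suffices to compare means.

For this we use Lindeberg replacement [13]. Apply $|v|=\frac2\pi\int_0^\infty(1-\cos\zeta v)\zeta^{-2}d\zeta$ to the symmetric dilation of the matrix, and cut the integral at $\Omega=N^{0.1}$. The cut costs $O(N/\Omega)$. By Duhamel's formula, the remaining function has third derivative $O(\Omega^2|\mathbf B_{\cdot t}|^3)$ in each entry of row $t$ of $\mathbf U$. Since $\max_t|\mathbf B_{\cdot t}|=O(N^{0.1})$ and $\|\mathbf B\|_F^2=O(N)$, the replacements cost

$$O\Big(\Omega^2nN^{-3/2}\sum_t|\mathbf B_{\cdot t}|^3\Big)=O(N^{0.8}).$$

This proves (11).

Let row $i$ of $[\mathbf A,\mathbf B]$ list the coefficients $d_jW_{ij}$ and $\langle\mathbf w_i,\mathbf u_t\rangle$ that enter $r_i$, multiplied by $\nu_i/r_i$. Take a zero row if $r_i=0$. The column sparsity holds by Bessel's inequality. With $\mathbf D=\mathrm{diag}(d_j)$,

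$$\sum_i\nu_ir_i=\mathrm{tr}\,\mathbf W^T(\mathbf{AD}+\mathbf{BU})\le\mathrm E\|\mathbf{AD}+\mathbf{BZ}'\|_*+o(N),$$

where the expectation is over $\mathbf Z'$ only.

Take $\mathbf Z$ independent of $\mathbf Z'$. Let $\mathbf O$ be the orthogonal polar factor of $\mathrm{diag}(b)\mathbf Z$, and put $\mathbf H=\mathbf{ZO}^T$. Sign symmetry of the rows of $\mathbf Z$ makes $\mathrm E\mathbf H$ diagonal. Its $j$th entry is $\partial_{b_j}\mathrm E\|\mathrm{diag}(b)\mathbf Z\|_*$, which depends on $j$ only through $b_j$. It tends to $d_j$ by Lemma 2, since derivatives of convex functions converge to the derivative of a differentiable limit.

Hence $\mathbf{AD}=\mathbf A'\,\mathrm E\mathbf H$, where $A'_{ij}=(1+o(1))A_{ij}$. Jensen's inequality gives

$$\mathrm E\|\mathbf{AD}+\mathbf{BZ}'\|_*\le\mathrm E\|\mathbf A'\mathbf H+\mathbf{BZ}'\|_*=\mathrm E\|\mathbf A'\mathbf Z+\mathbf{BZ}'\mathbf O\|_*.$$

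The matrices $\mathbf Z$ and $\mathbf Z'\mathbf O$ are independent and Gaussian. The last expression is therefore $\mathrm E\,\mathrm{tr}(\mathbf Z^T\boldsymbol\Sigma\mathbf Z)^{1/2}$, with $\boldsymbol\Sigma=\mathbf A'\mathbf A'^T+\mathbf{BB}^T$.

This function of $\boldsymbol\Sigma$ is concave and invariant under conjugation by diagonal sign matrices. It does not decrease when $\boldsymbol\Sigma$ is replaced by its diagonal, whose entries are at most $(1+o(1))\nu_i^2$. Lemma 2a) now gives (10). The last assertion follows from Lemma 2d) by letting $\tau'\uparrow\tau_k$. □

*Lemma 4:* Suppose that $\|\mathbf G-\mathbf I\|_F^2=o(N)$ and that $\mathcal J'\subset\mathcal J$ omits $o(N)$ indices. Let $b$ follow a positive profile $\beta$. Then $V=\mathrm{span}\{\mathbf g_i:i\in\mathcal J'\}$ has an orthonormal basis $(\mathbf v_i)_{i\in\mathcal J'}$ with

$$\sum_i\|\mathbf v_i\|_4^4=o(N),\qquad \sum_i\big(d_\beta(b_i)^4/\tau-\hat\mu(\mathbf v_i)\big)_+=o(N).$$

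*Proof:* Fix distinct times $t_i$, $i\in\mathcal J$. Choose the orthonormal basis of $\mathbb R^{\mathcal J}$ that maximizes $\sum_ib_iz_i$, where $z_i=\langle\mathbf w_i,\mathbf u_{t_i}\rangle$. The maximum is a nuclear norm, equal to $N\Phi(b)+o(N)$ by (11).

We have $r_i\ge z_i-\eta$, so (10) with $\nu=b$ gives $\sum_i|r_i-z_i|=o(N)$. The coordinate atoms therefore contribute $o(N)$ to $\sum_ir_i^2$. It follows that $\sum_i\|\mathbf w_i\|_4^4=o(N)$.

Now use (10) with $\nu_i=b_i+\epsilon\,\mathrm{sign}(z_i-d_b(b_i))$. By (2), $d_\nu(\nu_i)=d_b(b_i)+O(\epsilon)$. Subtracting the identity for $\sum_ib_iz_i$ gives

$$\epsilon\sum_i|z_i-d_b(b_i)|\le C\epsilon^2N+o(N).$$

As $\epsilon$ is arbitrary, $\sum_i|z_i-d_\beta(b_i)|=o(N)$. Moreover, $\hat\mu(\mathbf w_i)\ge z_i^4/\tau-o(1)$ by (6). Finally,

$$\sum_{i\in\mathcal J}\mathrm{dist}(\mathbf w_i,V)^2=\sum_{i\in\mathcal J}\mathrm{dist}(\mathbf e_i,V)^2=o(N),$$

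so (7) transfers both estimates to $V$. □

Exact twins require control of every row. The next lemma replaces exceptional rows while disturbing each of the others only slightly.

*Lemma 5:* Let $(\mathbf v_l)$ be an orthonormal basis of a subspace $V$ of dimension $(x+o(1))N$, and let $0<y<x$. Let $\mathcal B$ be a set of $q\le(x-y)N/5$ indices. There are orthonormal vectors $\mathbf f_i\in V$, $i\in\mathcal B$, orthogonal to all $\mathbf v_i$ with $i\in\mathcal B$, such that

$$\hat\mu(\mathbf f_i)\ge y^2/\tau-o(1),\qquad \|\mathbf f_i\|_\infty=o(1),\qquad \xi_l:=\sum_i\langle\mathbf v_l,\mathbf f_i\rangle^2\le Cq/N+o(1),$$

uniformly in $i$ and $l$. The reflection that exchanges each $\mathbf v_i$ with $\mathbf f_i$ moves $\mathbf v_l$, $l\notin\mathcal B$, by $\sqrt{2\xi_l}$.

*Proof:* Choose the vectors successively at random. Let $\boldsymbol\Pi$ project onto the part of $V$ orthogonal to the $\mathbf v_i$, $i\in\mathcal B$, and to the vectors already chosen.

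By Lemma 1b), the average of $|\boldsymbol\Pi\mathbf u_t|^2$ exceeds $(x+y)/2$. These numbers are bounded, so at least $2c'T$ of them exceed $y$. Discard every $t$ for which some $|\langle\boldsymbol\Pi\mathbf v_l,\mathbf u_t\rangle|$ or $|\langle\boldsymbol\Pi\mathbf e_j,\mathbf u_t\rangle|$ exceeds $N^{-1/4}$. By Lemma 1a), only $O(N^{3/2})$ times are discarded.

Draw $t$ uniformly from the remaining ones, of which there are at least $c'T$. Set $\mathbf f=\boldsymbol\Pi\mathbf u_t/|\boldsymbol\Pi\mathbf u_t|$. Then $\langle\mathbf f,\mathbf u_t\rangle^2\ge y$ and $\|\mathbf f\|_\infty=o(1)$, so (6) gives the first bound.

Each increment of $\xi_l$ is at most $1/(y\sqrt N)$, and has conditional mean at most $C/N$ by Lemma 1b). Using $e^v\le1+2v$ on $[0,1]$,

$$\mathrm E\sum_le^{y\sqrt N\xi_l}\le Ne^{2Cyq/\sqrt N}.$$

Some outcome satisfies this inequality, which yields the bound on $\xi_l$. The reflection sends $\mathbf v_l$ to $\mathbf v_l-\sum_i\langle\mathbf v_l,\mathbf f_i\rangle(\mathbf f_i-\mathbf v_i)$, and the last claim follows. □

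### D. Proof of Proposition 1

We need a family of rotations that attenuates all kurtoses almost independently.

*Lemma 6:* For $\gamma,\epsilon\in(0,1)$ there are an integer $\ell$ and a continuous map $\mathbf R$ from $[0,1-\gamma]^\ell$ to the $\ell\times\ell$ orthogonal matrices, such that all entries of $\mathbf R(\varphi)-\mathrm{diag}(\varphi)$ have modulus at most $\epsilon$.

*Proof:* Take an orthogonal $q\times q$ matrix $\mathbf H$ with entries $\pm q^{-1/2}$, where $q$ is a power of two. Index coordinates by the $\ell=q^q$ words of length $q$ on $q$ letters. Let $\mathbf S$ have entry $H_{i_1j}$ in row $(i_1,\dots,i_q)$ and column $(i_2,\dots,i_q,j)$, and zeros elsewhere. It is orthogonal.

With $\mathbf A=\mathrm{diag}(\varphi)$ and $\mathbf D=(\mathbf I-\mathbf A^2)^{1/2}$, use the classical lossless feedback formula

$$\mathbf R=\mathbf A+\mathbf{DS}(\mathbf I+\mathbf{AS})^{-1}\mathbf D.$$

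Indeed, if $\mathbf z=(\mathbf I+\mathbf{AS})^{-1}\mathbf{Dx}$, the orthogonal matrix $\begin{pmatrix}\mathbf A&\mathbf D\\\mathbf D&-\mathbf A\end{pmatrix}$ maps $(\mathbf x,\mathbf{Sz})$ to $(\mathbf{Rx},\mathbf z)$. Hence $|\mathbf{Rx}|=|\mathbf x|$.

For $r\le q$, at most one walk of length $r$ joins two given words. The entries of $\mathbf S(\mathbf{AS})^{r-1}$ are then at most $q^{-r/2}$ in modulus. The Neumann series bounds every entry of $\mathbf R-\mathbf A$ by $\sum_{r\ge1}q^{-r/2}+(1-\gamma)^q/\gamma$. This is below $\epsilon$ for large $q$. □

By Lemma 2d), choose $b>0$ and $\delta>0$ with $d_b(b_c)^4/\tau>\kappa_c+3\delta$ for all $c\le k$. Fix $\gamma$ so that $(1-\gamma)^4(\kappa_c+\delta)>\kappa_c$ for these $c$. Then take $\ell$ from Lemma 6, with $\epsilon$ small compared with these margins and with $\kappa_1$.

*Step 1) Raising the kurtoses.* Change signs and reorder outputs within classes so that $\|\mathbf G-\mathbf I\|_F^2=o(N)$. These changes are undone at the end. Choose $\mathcal J'\subset\mathcal J$, omitting $o(N)$ indices, with size divisible by $\ell$ and $\max_{i\in\mathcal J'}|\mathbf g_i-\mathbf e_i|\to0$. The target values satisfy $\hat\mu(\mathbf g_i)=\kappa_{[i]}+o(1)$ uniformly on $\mathcal J'$.

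Lemma 4 gives a basis of the span of these rows in which all but $o(N)$ vectors have $\hat\mu\ge\kappa_{[i]}+2\delta$. Apply Lemma 5 to the exceptions, with $\max_cd_b(b_c)^2<y<x_k$. We obtain a basis with

$$\hat\mu(\mathbf v_i)\ge\kappa_{[i]}+\delta\ \text{ for all }i\in\mathcal J',\qquad \sum_i\|\mathbf v_i\|_4^4=o(N).$$

*Step 2) Forming blocks.* Join two indices when their sets $\mathcal E(\mathbf v_i)$ intersect. By Bessel's inequality, this graph has degree $O(\eta^{-4})=o(N)$. The Hajnal–Szemerédi theorem [14] states that a graph of maximum degree below $r$ has a proper $r$-coloring with class sizes differing by at most one. It splits $\mathcal J'$ into blocks of size $\ell$, within which the sets $\mathcal E(\mathbf v_i)$ are disjoint.

Consider a unit combination $\mathbf g=\sum_j\theta_j\mathbf v_j$ within a block. Its coefficients on $\mathcal E(\mathbf v_j)$ are $\theta_j\langle\mathbf v_j,\mathbf p\rangle+O(\eta)$, and all other coefficients are $O(\eta)$. The fourth powers of the errors on these $O(\eta^{-2})$ atoms sum to $O(\eta^2)$. Lemma 1c) therefore gives, uniformly,

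$$\hat\mu(\mathbf g)=\sum_j\theta_j^4\,\hat\mu(\mathbf v_j)+o(1).$$

*Step 3) Matching exactly.* In each block set $\mathbf g_i'=\sum_jR_{ij}(\varphi)\mathbf v_j$. Then

$$\hat\mu(\mathbf g_i')=\varphi_i^4\,\hat\mu(\mathbf v_i)+O(\epsilon)+o(1),$$

where the constant in $O(\epsilon)$ does not depend on $\ell$. Thus $\hat\mu(\mathbf g_i')-\hat\mu(\mathbf g_i)$ is negative on the face $\varphi_i=0$ and positive on the face $\varphi_i=1-\gamma$. By the Poincaré–Miranda theorem [15], continuous functions with these signs on opposite faces of a cube have a common zero. Choose such a zero in every block, and leave the rows outside $\mathcal J'$ unchanged. Since $\ell$ is fixed, $\sum_{i\in\mathcal J}\|\mathbf g_i'\|_4^4=o(N)$.

Finally, suppose that a kurtosis contrast does not fail. Along a subsequence, all its maximizers have $\mathrm{PI}\to0$. Their twins are maximizers too, and have $\mathrm{PI}\ge2x_k-o(1)$. This is a contradiction. □

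### E. Proof of Proposition 2

Call a set $\mathcal S$ of indices *recovered* if $\sum_{i,j\in\mathcal S}G_{ij}^4\ge|\mathcal S|-o(N)$. All but $o(N)$ of its rows are then close to distinct signed coordinate vectors of $\mathcal S$. It suffices to recover every class.

Let $\mathcal N$ index the sub-Gaussian sources. The hypothesis implies

$$\sum_{i\in\mathcal N}\kappa_{[i]}\hat\mu(\mathbf g_i)\ge\sum_{i\in\mathcal N}\kappa_{[i]}^2-o(N).\tag{12}$$

Since $\sigma\ge0$, the left side is at most $\sum_{i,j\in\mathcal N}\kappa_{[i]}\kappa_{[j]}G_{ij}^4+o(N)$. Write $2\kappa\kappa'=\kappa^2+\kappa'^2-(\kappa-\kappa')^2$, and use that the row and column sums of $(G_{ij}^4)$ are at most one. It follows that $\mathcal N$ is recovered, and that entries joining two different sub-Gaussian classes contribute $o(N)$. Thus (12) recovers each sub-Gaussian class.

Suppose now that all classes outside $\mathcal J_k$ are recovered. By (7), we may replace the rows indexed by $\mathcal J_k$ with an orthonormal basis $(\mathbf w_i)$ of $\mathbb R^{\mathcal J_k}$. Put $d_j=(\tau_k\kappa_{[j]})^{1/4}$, and let $b$ be a minimizer in (3). Lemma 3 gives

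$$\sum_ib_{[i]}r_i\le\sum_ib_{[i]}d_i+o(N)\tag{13}$$

for every basis. Applied to permutations of the coordinate basis, (13) shows that $b$ is nondecreasing. In particular, $b_k>0$.

With $\theta=\tau_k/\tau<1$, relations (6) and (9) give

$$\tau_k\hat\mu(\mathbf w_i)\le\theta r_i^4+(1-\theta)\tau_k\mu(\mathbf w_i)+o(1)\le r_i^4+o(1).$$

The hypothesis and the outer inequality imply $\sum_i(d_i-r_i)_+=o(N)$. Then (13) implies $\sum_{i\in\mathcal C_k}|r_i-d_i|=o(N)$. The first inequality now yields

$$\sum_{i\in\mathcal C_k}\mu(\mathbf w_i)\ge\kappa_k|\mathcal C_k|-o(N).$$

Since $\kappa_k$ is strictly the largest kurtosis in $\mathcal J_k$, class $\mathcal C_k$ is recovered. Descending induction on $k$ proves the first assertion.

The matching contrast has value $o(N)$ at $\mathbf G=\mathbf I$. By the Cauchy–Schwarz inequality, its maximizers satisfy the hypothesis. □

### F. Proof of Proposition 3

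*Case 1) $\tau<\tau_k^L$ for some $k$.* Suppose that, along a subsequence, all maximizers have $\mathrm{PI}\to0$. Take one, and choose $\mathcal J'$ as in part D.

Two indices of $\mathcal J'$ in the same class cannot both have negative weights. Rotating their rows through $\pi/4$ would halve both sample kurtoses, up to $o(1)$, and increase (1). After removing at most $k$ indices, the weights on $\mathcal J'$ are therefore nonnegative. They cannot all vanish, since Lemma 4 would then supply a nonseparating maximizer.

Scale the weights so that their class means on $\mathcal J'$ sum to one. Pass to a subsequence on which these means converge to $a$. By (4), some positive profile satisfies

$$\sum_c\rho_ca_c\,\mathrm E\,d_\beta(\beta_c)^4>\tau\sum_c\rho_ca_c\kappa_c.$$

Replace the rows in $\mathcal J'$ by the basis of Lemma 4, permuted uniformly at random within each class. The expected value of (1) increases by at least $c'N$. This contradicts maximality.

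*Case 2) $\tau>\tau^L$.* Fix $k$ and a minimizer $a$ in (4). We first prove that, uniformly over orthonormal bases of $\mathbb R^{\mathcal J_k}$,

$$\sum_ia_{[i]}\big(\tau_k^L\mu(\mathbf w_i)+\sigma(\mathbf w_i)\big)\le\tau_k^L\sum_ia_{[i]}\kappa_{[i]}+o(N).\tag{14}$$

For any positive profile, apply (10) with $\nu_i=a_{[i]}r_i^3$, and put $Y=N^{-1}\sum_ia_{[i]}r_i^4$. By (8), $Y\le\Lambda_k(a)^{1/4}Y^{3/4}+o(1)$. Hence $Y\le\Lambda_k(a)+o(1)$.

Let $\epsilon>0$. By (4) and the separating hyperplane theorem, some finite convex combination of vectors $(\mathrm E\,d_\beta(\beta_c)^4)_{c\le k}$ dominates $(\tau_k^L-\epsilon)(\kappa_c)_{c\le k}$. Draw a profile according to this combination, and arrange a vector following it at random within classes. Then $\mathrm E\,d_j^4\ge(\tau_k^L-\epsilon)\kappa_{[j]}-o(1)$. Averaging the bound on $Y$, using (9), and letting $\epsilon\to0$ proves (14).

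Applied to permutations of the coordinate basis, (14) shows that $a$ is nondecreasing, as claimed in Section IV.

Now let $\mathbf G$ maximize (1) with the weights of Section IV. The positive weights tend to zero, so comparison with $\mathbf I$ gives (12). The sub-Gaussian classes are thus recovered.

Suppose that all classes outside $\mathcal J_k$ are recovered, where $k$ begins round $r$ of the construction. Let $\mathcal S=\mathcal C_{j+1}\cup\dots\cup\mathcal C_k$ be the support of $a$. On $\mathcal J_k$ we have $M^r\alpha_i=a_{[i]}+o(1)$. The rows indexed by $\mathcal J_k$ maximize their part of (1) among all orthonormal bases of their span. Using (7) in both directions, we obtain a nearby basis of $\mathbb R^{\mathcal J_k}$ with

$$\sum_ia_{[i]}\hat\mu(\mathbf w_i)\ge\sum_ia_{[i]}\kappa_{[i]}-o(N).$$

Combining this with (6), (14) and $\tau>\tau_k^L$ gives

$$\sum_{i,l}a_{[i]}\kappa_{[l]}W_{il}^4\ge\sum_ia_{[i]}\kappa_{[i]}-o(N).\tag{15}$$

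As in [1], Birkhoff's theorem and the rearrangement inequality give $\sum_{i,l}a'_{[i]}\kappa_{[l]}W_{il}^2\le\sum_ia'_{[i]}\kappa_{[i]}$ for every nondecreasing $a'$. Taking $a'=a$ and comparing with (15) shows that $\sum_{i\in\mathcal S}\sum_l(W_{il}^2-W_{il}^4)=o(N)$. Taking $a'=a-a_{j+1}\mathbf 1_{\mathcal S}$ shows that

$$\sum_{i\in\mathcal S}\sum_l\kappa_{[l]}W_{il}^2\ge\sum_{i\in\mathcal S}\kappa_{[i]}-o(N).$$

The kurtoses in $\mathcal S$ exceed the others in $\mathcal J_k$ by a fixed gap. The rows of $\mathcal S$ therefore have squared mass $o(N)$ outside $\mathcal S$, and $\mathcal S$ is recovered.

At a maximizer, $\alpha_i<\alpha_l$ implies $\hat\mu(\mathbf g_i)\le\hat\mu(\mathbf g_l)$, since rows can be exchanged. The weights increase strictly from class to class. All but $o(N)$ rows of $\mathcal S$ have the kurtosis of their source up to $o(1)$, so each class in $\mathcal S$ is recovered. Induction on the rounds completes the proof. □

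### G. Proofs of Propositions 4 and 5

*Bounds (5).* The tangent to $\Phi$ at $(1,\dots,1)$ gives $\Phi(b)\ge m\sqrt{x_k}\sum_c\rho_cb_c$. Hence $\tau_k\ge m^4x_k^2/\kappa_k$, with equality for $k=1$. Taking for $a$ the indicator of class $k$ gives $\tau_k^L\le x_k^2/\kappa_k$.

Let $a$ minimize (4), and put

$$d_c=(\tau_k\kappa_c)^{1/4},\qquad b_c=a_cd_c^3,\qquad A=\sum_c\rho_ca_cd_c^4.$$

By (3) and (8),

$$A\le\Phi(b)\le\Lambda_k(a)^{1/4}A^{3/4}.\tag{16}$$

Thus $\tau_k\le\tau_k^L$.

*Strict inequality.* Let $k\ge2$ be the smallest index with $\tau_k=\tau^*$, and suppose that $\tau_k^L=\tau_k$. Then $\Lambda_k(a)=A$ and (16) is an equality. So $b$ minimizes (3), and is nondecreasing by part E.

Suppose that $b_1=\dots=b_j=0<b_{j+1}$ with $j\ge1$. For $b'\in[0,\infty)^j$, rescaling $\lambda$ by $\epsilon$ in (2) and using dominated convergence gives

$$\Phi(b+\epsilon(b',0))=\Phi(b)+\epsilon\Phi(b')+o(\epsilon).$$

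Minimality of $b$ would force $\Phi(b')\ge\sum_{c\le j}\rho_cb_c'd_c$ for all $b'$. That means $\tau_j\ge\tau^*$, contrary to the choice of $k$.

Hence $b>0$, and stationarity gives $d_b(b_c)=d_c$. As the $d_c$ are distinct, $b$ is not constant. Scale $a$ so that $b_1=1$.

Let $\beta$ equal $b$, except that $\beta_1=0$ with probability $\epsilon/\rho_1$. Then

$$\Phi(\beta)=A-\epsilon\chi+o(\epsilon),\qquad \chi=\frac2\pi\int_0^\infty\frac{\sqrt{h_b(\lambda)}}{1+\lambda^2}\,d\lambda.$$

The right side of (8) is $A^{1/4}(A-\epsilon d_1)^{3/4}$, so $3d_1\le4\chi$. On the other hand, (2) gives

$$3d_1-4\chi=\frac4\pi\int_0^\infty\sqrt{(1+\lambda^2)h_b(\lambda)}\ \frac{d}{d\lambda}\Big[\frac\lambda{(1+\lambda^2)^{3/2}}\Big]\,d\lambda.$$

The square root is strictly decreasing, because all $b_c\ge1$ and some $b_c>1$. Integration by parts shows that the integral is positive. This contradiction proves $\tau^L>\tau^*$.

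*One super-Gaussian class.* By scaling, take $\rho_1=1$. Bounding $h^{3/2}$ below by its tangent at $(1+\lambda^2)^{-1}$ gives

$$\Phi(\beta)\le m+\mathrm E\,\psi(\beta)-\psi(1),\qquad \psi(v)=\frac2\pi\int_0^\infty\frac{v^2\,d\lambda}{(1+v^2\lambda^2)\sqrt{1+\lambda^2}}.$$

In the variables $(\log v,\log\lambda)$, the integrand with its Jacobian is log-concave. Marginals of log-concave functions are log-concave [16], so $\log\psi$ is concave in $\log v$. Since $\psi(1)=2/\pi$ and $\psi'(1)=m=\frac43\psi(1)$, we get $\psi(v)\le\psi(1)v^{4/3}$. By homogeneity, $\Phi(\beta)\le m(\mathrm E\beta^{4/3})^{3/4}$.

For $d=d_\beta(\beta)$, convexity and homogeneity give $\mathrm E\,d^4\le\Phi(d^3)\le m(\mathrm E\,d^4)^{3/4}$. Thus $\mathrm E\,d^4\le m^4$, and $\tau_1^L=\tau_1$. □

*Proof of Proposition 5:* When $\mathrm{PI}(\mathbf G)\to0$, contrast (1) equals $\sum_i\alpha_i\kappa_{[i]}+o(N)$. Apply Lemma 5 to the coordinate basis of $\mathbb R^N$, with $\mathcal B\subset\mathcal C_K$ of size $q=\lfloor\epsilon N\rfloor$.

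For $l\notin\mathcal B$, the reflected vector $\mathbf e_l'$ has $l$th coordinate $1-\xi_l$, and $|\mathbf e_l'-\mathbf e_l|^2=2\xi_l$. Lemma 1a) gives $\sigma(\mathbf e_l')=O(\xi_l^2)+o(1)$. Hence

$$\hat\mu(\mathbf e_l')=\kappa_{[l]}(1-4\xi_l)+O(\epsilon^2)+o(1).$$

Since $\sum_l\xi_l=q$, the reflection raises (1) by at least

$$q\Big[\alpha_K\Big(\frac{y^2}\tau-\kappa_K\Big)-4\max_c\alpha_c\kappa_c\Big]-C\epsilon^2N-o(N).$$

Choose $y$ close to one, and then $\epsilon$ small. The gain is at least $c'N$, so no sequence of maximizers has $\mathrm{PI}\to0$. □
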